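# A Short Convergence Proof for Sequential Quadratic Optimization on Quartic Sub-problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Each step of a third-order tensor method minimises a possibly nonconvex cubic polynomial with quartic regularization. Zhu and Cartis proposed the SQO method for this task. They stated a convergence and complexity theorem and sketched a proof based on an adjustable family of lower models.

We give a short, complete proof that uses only the upper model and its necessary optimality conditions. Suppose that the models keep a fixed fraction of the negative curvature and that their coefficients stay bounded outside the nearly critical regime. Then SQO descends strictly and approaches second-order critical points. For the Hessian-bound variant with $a_+<1/2$, we obtain the stated $\epsilon^{4/3}$ bound on runs of nonconvex iterations, from the first step onwards, with an explicit constant depending on the same local data. The original statement omits these provisos, and examples show that they cannot be dropped. Convergence to a true local minimiser can fail, but under the same conditions and with zero tolerance it holds for almost every linear term.

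## 1. Motivation and Problem Set-up

Higher derivatives improve the worst-case evaluation complexity of nonconvex optimization [1, 2], at the price of a harder sub-problem. For the third-order method AR3, the sub-problem is to minimise

$$m(s)=f_0+g^Ts+\tfrac12H[s]^2+\tfrac16T[s]^3+\tfrac{\sigma}{4}\|s\|^4,\qquad s\in\mathbb R^n, \tag{1.1}$$

where $H$ and $T$ are symmetric and $\sigma>0$. Norms are Euclidean for vectors and spectral for matrices. The polynomial $m$ has compact sublevel sets, and we write $m_*=\min m$.

For convex quartics, Nesterov [5] bounded the cubic term by quadratic and quartic terms and obtained a linearly convergent method. Zhu and Cartis [9] carried this idea over to (1.1) in Sequential Quadratic Optimization (SQO). Their sketch of proof deforms a lower model by a parameter $\alpha$ until its minimum exceeds that of the upper model. The estimates on $\alpha$ are left to further technical analysis, and convex iterations are referred to [5]. The closest later work is the QQR method of Cartis and Zhu [3], which has separate bounds for locally convex and nonconvex iterations. We compare with [3] only at the level of its stated results, and do not reprove them.

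Our proof needs no lower model, no characterization of global minimisers and no separate convex theory. It compares both the decrease and the criticality measures with the length of the step. This strategy is due to Nesterov and Polyak [6] for cubic regularization. It was extended to higher orders in [1], and majorization methods of higher order are treated in [4]. What we add is its application to SQO, whose models generally do not match the Hessian of $m$, together with the corrections that the theorem of [9] requires.

**Minimising the second-order model:** We need one elementary fact, proved in Appendix A. The characterization in [2, Theorem 8.2.8] would remove the factor $3$, but we do not use it.

**Lemma 1** *Let $B$ be symmetric and $\beta>0$. Let $p$ be a global minimiser of $q(y)=v^Ty+\frac12B[y]^2+\frac\beta4\|y\|^4$, and put $r=\|p\|$. Then*

$$-q(p)\ge\tfrac{\beta}{4}r^4,\qquad \|v\|\le\|B\|r+\beta r^3,\qquad -\lambda_{\min}(B)\le3\beta r^2. \tag{1.2}$$

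## 2. Convergence of Sequential Quadratic Optimization (SQO)

Let $g_i,H_i,T_i$ be the first three derivatives of $m$ at the iterate $s^{(i)}$, and set

$$\chi_i=-\lambda_{\min}(H_i),\quad \Lambda_i=\max_{\|u\|=1}|T_i[u]^3|,\quad \omega_i=\max\{\|g_i\|,\chi_i\},\quad e_i=m(s^{(i)})-m_*.$$

The expansion of $m$ about $s^{(i)}$ again has the form (1.1), with the same $\sigma$. SQO replaces it by an upper model, denoted $M_+$ in [9]:

$$M_i(p):=m(s^{(i)})+g_i^Tp+\tfrac12B_i[p]^2+\tfrac{\beta_i}{4}\|p\|^4\ \ge\ m(s^{(i)}+p)\quad\text{for all }p, \tag{2.1}$$

with $B_i$ symmetric and $\beta_i\ge\sigma$. The two constructions of [9], gB-SQO and hB-SQO, are recalled in Section 2.2.

### 2.1. Algorithm and Main Theorem

**Algorithm 1** (SQO, with the stopping test of [9, Section 2.3])

*Initialization:* Fix $\mathtt{TOL}\ge0$ and set $s^{(0)}=0$.

*Iteration $i\ge0$:* Stop if $\omega_i\le\mathtt{TOL}$. Otherwise take a global minimiser $p_i$ of $M_i$ and set $s^{(i+1)}=s^{(i)}+p_i$.

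The parameters of the models are not fully specified in [9]. We use the following conditions on the iterations that are carried out.

- **(A1)** There is $\theta>0$ such that $\lambda_{\min}(B_i)\le-\theta\chi_i$ whenever $\chi_i>\|g_i\|$.
- **(A2)** For each $\eta>0$, the numbers $\|B_i\|$ and $\beta_i$ are bounded over the iterations with $\omega_i\ge\eta$.

**Theorem 2** *Run Algorithm 1 with models satisfying (2.1).*

*(i) Under (A1), every iteration strictly decreases $m$.*

*(ii) Under (A1) and (A2), one of the following holds.*

- *The algorithm stops at a point with $\|g_i\|\le\mathtt{TOL}$ and $\lambda_{\min}(H_i)\ge-\mathtt{TOL}$.*
- *$\mathtt{TOL}=0$, the iterates form a bounded infinite sequence, and every limit point $\bar s$ satisfies*
$$m(s^{(i)})\downarrow m(\bar s),\qquad \nabla m(\bar s)=0,\qquad \nabla^2m(\bar s)\succeq0.$$

*(iii) Let $i\ge1$ and $\epsilon>0$. Suppose that each iteration $j<i$ has $\lambda_{\min}(H_j)<-\epsilon$ and uses hB-SQO, that is $B_j=H_j+2a_j\chi_jI$, with $0\le a_j<1/2$. Then*

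$$m(s^{(i)})-m_*\le\big(m(s^{(0)})-m_*\big)\big(1-(i+1)\,\hat c\,\epsilon^{4/3}\big), \tag{2.2}$$

*where*

$$\hat c=\frac{1}{72\,CR^4}\min_{j<i}\frac{(1-2a_j)^2\chi_j^{2/3}}{\beta_j}>0,$$

$$R=\max\Big\{\frac{6\Lambda_0}{\sigma},\sqrt{\frac{2\|H_0\|}{\sigma}}\Big\},\qquad C=\max_{t\ge0}\Big\{2\beta_0t+\frac\sigma4(t^2+t^3-t^4)\Big\}.$$

In [9], $a_j$ and $\beta_j$ are functions of $\chi_j$, $\sigma$ and $\Lambda_j$. Hence $\hat c$ depends only on $\sigma$, the extreme eigenvalues of the $H_j$, and the $\Lambda_j$, exactly as claimed there. The proof is in Appendix A.

**Remark on the Original Statement:** Read literally, Theorem 2 of [9] is false. Our version amends it in three ways.

1. "Local minimum" means a second-order critical point, which is what the stopping test measures. Example 1 shows that the literal meaning fails for every choice of models.
2. We impose (A1), (A2) and $a_j<1/2$ on the free parameters. Examples 2 and 3 show that none of these can be dropped.
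3. We exclude $i=0$ from (2.2). At that index the inequality fails whenever $e_0>0$.

On the other hand, we do not need the assumptions $\|g_j\|>\epsilon$ and $\lambda_{\max}(H_j)\ne0$ made in [9]. After re-centring, (iii) applies to any run of consecutive nonconvex iterations.

The literal convergence claim does hold generically, as shown in Appendix B.

**Corollary 3** *Assume (2.1), (A1), (A2) and $\mathtt{TOL}=0$, and extend a terminating sequence by its last iterate. If $\nabla^2m$ is nonsingular at some limit point, then the iterates converge to that point, and it is a strict local minimiser. For fixed $H,T,\sigma$, this is the case for all $g$ outside a set of Lebesgue measure zero.*

### 2.2. Upper Bounds

Both constructions admit parameters satisfying (A1) and (A2). By (2.1), the iterates stay in the compact set $\{m\le m(0)\}$, so $H_i$ and $\Lambda_i$ are bounded.

**Hessian bound (hB-SQO):** Here $B_i=H_i+2\mu_iI$ and $\beta_i=\sigma+4b_+$, with $\mu_i=a_+\chi_i\ge0$ and $b_+\ge0$. We write $a_i$ for the value of $a_+$ at iteration $i$. When $\chi_i=0$, the product $\mu_i$ is read as a single coefficient.

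By the arithmetic-geometric mean inequality, (2.1) holds exactly when $144\mu_ib_+\ge\Lambda_i^2$. Also,

$$\lambda_{\min}(B_i)=-(1-2a_i)\chi_i\qquad(\chi_i\neq0).$$

One admissible choice is

$$\mu_i=\tfrac14\max\{\chi_i,\eta_i\},\qquad b_+=\frac{\Lambda_i^2}{144\mu_i},$$

where $\eta_i=\mathtt{TOL}$ if $\mathtt{TOL}>0$, and $\eta_i=\min\{\|g_i\|,\epsilon\}$ otherwise. Then (A1) holds with $\theta=1/2$. Condition (A2) holds because $\mu_i$ is bounded, and is bounded away from zero when $\omega_i$ is. Moreover, $a_i=1/4$ whenever $\chi_i>\max\{\epsilon,\mathtt{TOL}\}$.

**Gradient bound (gB-SQO):** Here

$$B_i=H_i+\tfrac{2}{3\tau}(L_gI-H_i),\qquad \beta_i=\sigma+\tfrac13\tau L_T,$$

where $\tau>1$, and $L_g$ and $L_T$ are Lipschitz constants for the first and third derivatives. Appendix B verifies (2.1). Condition (A2) is automatic. Since

$$\lambda_{\min}(B_i)=-\chi_i+\tfrac2{3\tau}(\chi_i+L_g),$$

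(A1) holds with $\theta=1/2$ if $\mathtt{TOL}>0$ and $\tau\ge\frac43(1+L_g/\mathtt{TOL})$. For arbitrary $\tau>1$, the proof of Theorem 2 still gives strict descent while $g_i\ne0$, and $g_i\to0$ along infinite runs.

### 2.3. Illustrations of the Hypotheses

Letting $p\to0$ in (2.1) shows that $B_i\succeq H_i$. We combine this with the stationarity equation

$$(B_i+\beta_i\|p_i\|^2I)p_i=-g_i.$$

**Example 1 (the limit need not be a local minimum):** Let $m(s)=\phi(1+s)$ with $\phi(t)=t^3+t^4$, and put $t_i=1+s^{(i)}$. If $t_i>0$, then

$$|p_i|\le\phi'(t_i)/\phi''(t_i)\le t_i/2.$$

Hence every $t_i$, and every value $m(s^{(i)})$, is positive, whatever the models. The only local minimum value is $\phi(-3/4)=-27/256$.

**Example 2 (negative curvature must be kept):** Let $\mathtt{TOL}<1$ and

$$m(s)=\gamma s_2-\tfrac12s_1^2+\tfrac K2s_2^2+\tfrac14\|s\|^4,\qquad K>0.$$

Use either hB-SQO with $a_0\ge1/2$, or gB-SQO with $K\ge3\tau/2$, noting that $L_g\ge K$. In both cases $B_0$ is diagonal and positive semidefinite, with second entry at least $K$.

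If $\gamma=0$, the unique step is $p_0=0$, so SQO stays at a strict saddle point.

If $\gamma=2\epsilon$, the step lies on the $s_2$-axis and has length at most $2\epsilon/K$. Thus $e_0-e_1\le4\epsilon^2/K$, while $e_0\ge1/4$. As $\epsilon\to0$, (2.2) fails at $i=1$ for any $\hat c>0$ depending only on $\sigma,H_0,\Lambda_0$.

**Example 3 (the coefficients must be controlled):** Repeat Example 1 with $\phi(t)=t+t^3+t^4$ and $\mathtt{TOL}<1$. On $(0,1]$ we have $1\le\phi'\le8$ and $0<\phi''\le18t$. Take an hB-SQO rule with $b_+$ so large that $\beta_i\ge(72/|\chi_i|)^3$. Then $p_i<0$ and

$$|p_i|^3\le8/\beta_i\le(t_i/2)^3.$$

So $t_i\in(0,1]$ and $g_i\ge1$ for all $i$.

## 3. Extensions and Conclusion

Under the stated conditions, descent, convergence and the nonconvex complexity bound for SQO all follow from the three inequalities (1.2). As in [9], the constant $\hat c$ depends on the curvature at the iterates. It deteriorates as $\chi_j\to0$, so (2.2) is not an $\mathcal O(\epsilon^{-4/3})$ iteration count with a uniform constant. Appendix B shows that the exponent $4/3$ also arises from the gradient, with a milder dependence on $\beta_j$.

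## Appendix A. Proof of Theorem 2

**Proof of Lemma 1:** The first- and second-order necessary conditions are

$$v+Bp+\beta r^2p=0,\qquad B+\beta r^2I+2\beta pp^T\succeq0.$$

They give the last two inequalities in (1.2). Multiplying the first condition by $p^T$ gives $q(p)=\frac12v^Tp-\frac\beta4r^4$. Finally, $v^Tp\le0$ because $q(p)\le q(-p)$. $\square$

**Proof of (i) and (ii):** Put $r_i=\|p_i\|$. Lemma 1 and (2.1) give

$$e_i-e_{i+1}\ge\tfrac14\beta_ir_i^4. \tag{A.1}$$

Lemma 1 and (A1) give

$$\omega_i\le\max\big\{\|B_i\|r_i+\beta_ir_i^3,\ 3\beta_ir_i^2/\theta\big\}. \tag{A.2}$$

On any iteration that is carried out, $\omega_i>0$. Thus $r_i>0$ by (A.2), and (A.1) proves (i).

Suppose that the algorithm never stops. Summing (A.1) gives $\sigma\sum_ir_i^4\le4e_0$, so $r_i\to0$. If $\omega_i\ge\eta>0$ held infinitely often, then by (A2) the right side of (A.2) would tend to zero along those indices, a contradiction. Hence $\omega_i\to0$, which forces $\mathtt{TOL}=0$. The iterates lie in a compact sublevel set and the values decrease, so (ii) follows by continuity. $\square$

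**Proof of (iii):** For $j<i$, Lemma 1 gives $3\beta_jr_j^2\ge(1-2a_j)\chi_j$. By (A.1),

$$e_0-e_i\ge i\delta,\qquad \delta:=\min_{j<i}\frac{(1-2a_j)^2\chi_j^2}{36\beta_j}. \tag{A.3}$$

Since $\chi_j^2\ge\chi_j^{2/3}\epsilon^{4/3}$, this is already a bound of the form (2.2), with a constant involving $e_0$. To remove that dependence, put $\rho=\max\{r_0,R\}$. We show that

$$e_0\le C\rho^4\qquad\text{and}\qquad e_0-e_i\ge i\delta\rho^4/R^4. \tag{A.4}$$

*First inequality.* We have $\|B_0\|\le2\|H_0\|\le\sigma R^2$ and $\Lambda_0\le\sigma R/6$. Lemma 1 therefore gives $\|g_0\|\le2\beta_0\rho^3$. For $\|s\|=t\rho$, bounding (1.1) term by term yields

$$m(0)-m(s)\le\rho^4\big(2\beta_0t+\tfrac\sigma4(t^2+t^3-t^4)\big)\le C\rho^4.$$

*Second inequality.* If $r_0\le R$, this is (A.3). Suppose that $r_0>R$. For unit vectors $u,v$, the identity

$$6T[v,u,u]=T[u+v]^3-T[u-v]^3-2T[v]^3$$

shows that $|T[v,u,u]|\le3\Lambda_0$. Hence

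$$\lambda_{\min}(H_1)\ge-\|H_0\|-3\Lambda_0r_0+\sigma r_0^2\ge0,$$

so the hypothesis of (iii) forces $i=1$. Since $\chi_0\le\beta_0R^2$, we have $\delta\le\beta_0R^4/4$, and (A.1) gives $e_0-e_1\ge\delta r_0^4/R^4$.

Combining the two inequalities in (A.4) with $i\ge(i+1)/2$ gives

$$e_0-e_i\ge\frac{(i+1)\delta}{2CR^4}\,e_0\ge(i+1)\,\hat c\,\epsilon^{4/3}e_0.\qquad\square$$

## Appendix B. Complements

The proof of Theorem 2 does not use this appendix.

**Proof of Corollary 3:** By Theorem 2(ii), a limit point $\bar s$ with nonsingular Hessian has $\nabla m(\bar s)=0$ and $\nabla^2m(\bar s)\succ0$. It is therefore a strict local minimiser and an isolated critical point.

We now use an argument of Ostrowski [7]. Choose $\zeta>0$ so that no other critical point lies within distance $2\zeta$ of $\bar s$. All limit points are critical, so the shell $\zeta\le\|s-\bar s\|\le2\zeta$ contains only finitely many iterates. Since $r_i\to0$, the iterates eventually cannot cross this shell. They then remain in the inner ball, where $\bar s$ is the only possible limit point.

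Finally, the smooth map $F=\nabla m-g:\mathbb R^n\to\mathbb R^n$ does not depend on $g$. By Sard's theorem [8], its critical values form a null set. If $-g$ is not one of them, then $\nabla^2m$ is nonsingular at every zero of $\nabla m$. $\square$

**The gradient bound satisfies (2.1):** Assume that $L_T\ge6\sigma$ and that $L_g$ bounds $\|\nabla^2m\|$ within distance $\Lambda_i/(24\sigma)$ of $s^{(i)}$. By compactness, one $L_g$ serves for the whole run.

Let $u$ be a unit vector and put $\kappa=\max\{T_i[u]^3,0\}$. Evaluating the Hessian at $s^{(i)}+\kappa u/(24\sigma)$ in the direction $u$ gives $L_g-H_i[u]^2\ge\kappa^2/(24\sigma)$. Hence, for $t\ge0$,

$$M_i(tu)-m(s^{(i)}+tu)\ge\frac{\kappa^2}{72\sigma\tau}t^2-\frac\kappa6t^3+\frac{\sigma\tau}{2}t^4\ge0,$$

by the arithmetic-geometric mean inequality. $\square$

**The exponent $4/3$ from the gradient:** Consider an hB-SQO iteration with $\chi_j>0$ and $a_j<1/2$. Stationarity of $p_j$ gives

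$$g_{j+1}=\tfrac12T_j[p_j]^2-2\mu_jp_j-4b_+r_j^2p_j.$$

The identity used in Appendix A gives $\|T_j[p_j]^2\|\le3\Lambda_jr_j^2$, and (2.1) gives $\Lambda_jr_j\le6(\mu_j+b_+r_j^2)$. Also $b_+\le\beta_j/4$, and Lemma 1 gives $2\mu_j\le\chi_j\le3\beta_jr_j^2/(1-2a_j)$. Therefore

$$\|g_{j+1}\|\le11\mu_jr_j+13b_+r_j^3\le\frac{20\beta_jr_j^3}{1-2a_j}.$$

By (A.1),

$$e_j-e_{j+1}\ge\frac{1}{4\beta_j^{1/3}}\Big(\frac{1-2a_j}{20}\,\|g_{j+1}\|\Big)^{4/3}.$$

This is the analogue for SQO of the decrease estimate for AR3 in [1].
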